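# Flatness-Based Information-Theoretic Generalization Bounds for SGD Without Population Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic (IT) bounds explain the generalization of SGD through the spread of its output weights and the flatness of the loss around them. The omniscient-trajectory bound of Peng et al. (2025) makes both ingredients explicit. However, it contains population gradients and Hessians, decays as $n^{-1/3}$ at fixed flatness, and carries a dimension-dependent Taylor residual. This paper treats the flatness term as a generalization error of its own and bounds it at every noise level. Under the same assumptions on the loss, we obtain the bound $2.5\sqrt{RhV/n}+\tilde O(\kappa V/n)$. Here $R$ is the sub-Gaussian constant, $V$ is the variance of the output weights, $h$ measures Hessians on the training samples only, and $\kappa$ is a worst-case regularity constant. Lower bounds show that the first term is optimal up to a constant and the second up to logarithms. The technique also exploits flat directions that change from run to run, gives a high-probability certificate from a single run, and yields the optimal rate $n^{-2/3}$ for interpolating algorithms.

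## 1 Introduction

Deep models trained by Stochastic Gradient Descent (SGD) often generalize with far fewer samples than parameters. Explaining this calls for bounds that use what the algorithm actually outputs. IT bounds do so through the mutual information (MI) between the output and the training set (Xu & Raginsky, 2017). Since this MI can be infinite for SGD, Neu et al. (2021) and Wang & Mao (2022) add Gaussian noise in the analysis and pay for the resulting change in loss. The payment is small at flat minima, which have long been associated with good generalization (Hochreiter & Schmidhuber, 1997).

Peng et al. (2025) further shift the output by an "omniscient" perturbation, which may depend on the entire training process. Their main theorem has the form

$$
\text{[Generalization Error]}\le \text{[Penalty]}+\frac32\Big(\frac{R^2V\Delta_H}{n}\Big)^{1/3}+\text{[Residual]}.
$$

Here $V$ is the spread of the shifted weights, and $\Delta_H$ is the difference between the empirical and population Hessian traces.

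However, both the penalty and $\Delta_H$ require the population loss, which is what one wants to bound. Peng et al. regard this as their main limitation and as inherent to auxiliary trajectories. They conjecture that IT bounds on the generalization of higher-order statistics could remove it. Other approaches reach the rate $n^{-1/2}$, but keep the dimension or worst-case curvature in the leading term (Section 3.4).

We carry out the conjectured program. We remove the Gaussian noise gradually, which expresses the flatness term exactly as an integral of generalization errors of Hessians. The noise remaining at each level controls the information at that level. The result is

$$
\text{[Generalization Error]}\le 2.5\sqrt{\frac{RhV}{n}}+\tilde O\Big(\frac{\kappa V}{n}\Big),
$$

where $h$ involves only training Hessians around the output. The constant $\kappa$ can be obtained from the assumptions of Peng et al. It can instead be a bound on negative curvature, in which case the entire bound is dimension-free.

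Our contributions are: 1) a flatness bound for SGD without population gradients or Hessians, with a better rate and a smaller remainder; 2) an omniscient choice of noise covariance, under which sharp directions cost only the logarithm of their curvature; 3) lower bounds matching both terms; and 4) a single-run certificate and the optimal rate under interpolation.

## 2 Preliminary

Let $S=(Z_1,\dots,Z_n)\sim\mu^n$ be the training set and $Z'\sim\mu$ an independent sample. For a loss $\ell$ and $w\in\mathbb R^d$, define

$$
L(w)=\mathbb E\,\ell(w,Z'),\qquad \hat L(w)=\frac1n\sum_i\ell(w,Z_i),\qquad \operatorname{gap}(w)=L(w)-\hat L(w).
$$

For a symmetric matrix $M$, write $M=M_+-M_-$ for its positive and negative parts, and $|M|=M_++M_-$. We write $Pf=\int f\,dP$. The symbols $c,C$ denote positive universal constants. A variable $X$ is $R$-sub-Gaussian if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.

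Throughout, $\ell(w,Z')$ is $R$-sub-Gaussian for every $w$, and $\ell(\cdot,z)$ is twice continuously differentiable. For integrability only, we assume that $\ell$ and its first two derivatives are bounded by some $a(z)(1+\|w\|)^p$, and that $a(Z')$ and all random weights have finite moments of every order.

### 2.1 Iterative Stochastic Algorithms

The algorithm starts from a weight $W_0$ independent of $S$ and outputs $W$. We use nothing else about its updates, so SGD, momentum and Adam are all covered. Its generalization error is $\operatorname{gen}=\mathbb E\operatorname{gap}(W)$.

Following Peng et al., a random variable is *omniscient* if it is a function of $S$, $W_0$ and the internal randomness of the algorithm. For an omniscient vector $\Delta G$, set

$$
\breve W=W+\Delta G,\qquad W^\circ=W_0+\mathbb E[W-W_0],
$$

$$
V=\mathbb E\|\breve W-W^\circ\|^2,\qquad \operatorname{pen}=\mathbb E[\operatorname{gap}(W)-\operatorname{gap}(\breve W)].
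$$

These are their trajectory and penalty terms. The anchor $W^\circ$ is independent of $S$. When $\Delta G=0$, we have $\operatorname{pen}=0$ and $V$ is the variance of $W-W_0$. We assume $V>0$, since otherwise $\operatorname{gen}=\operatorname{pen}$.

### 2.2 Flatness

We measure flatness by the per-sample Hessians $\nabla^2\ell(\cdot,Z_i)$. To transfer flatness to unseen samples, we use either of two conditions.

* **(T)** Each $\ell(\cdot,z)$ is three times continuously differentiable, and its third-order Taylor residual at displacement $v$ is at most $D\|v\|^4$ in absolute value.
* **(N)** $\operatorname{tr}(\nabla^2\ell(w,z))_-\le\kappa$ for all $w,z$.

Condition (T) is the assumption of Peng et al. Condition (N) does not restrict positive curvature, and convex losses satisfy it with $\kappa=0$.

### 2.3 Information-Theoretic Bounds for SGD

The basic tool is a consequence of the Donsker–Varadhan inequality $Pf\le \mathrm{KL}(P\|Q)+\log Qe^f$.

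**Lemma 1** (see Xu & Raginsky, 2017). *If $f$ is $\tau$-sub-Gaussian under $Q$, then $|Pf-Qf|\le\tau\sqrt{2\,\mathrm{KL}(P\|Q)}$.*

We state the result to be improved before its parameters are fixed, writing $\sigma^2$ for the total noise variance.

**Proposition 1** (Peng et al., 2025, Theorem 2 and its proof). *Assume (T), and let $\Delta_H=\mathbb E\operatorname{tr}(\nabla^2\hat L-\nabla^2L)(\breve W)$. For every $\Delta G$ and $\sigma>0$,*

$$
\operatorname{gen}\le\operatorname{pen}+\frac R\sigma\sqrt{\frac Vn}+\frac{\sigma^2}{2}\Delta_H+r,\qquad |r|\le 2Dd(d+2)\sigma^4. \tag{1}
$$

Their theorem builds $\Delta G$ from gradients and Hessians. It then balances the two middle terms, for $\Delta_H>0$, which produces the cube root.

## 3 Proposed Probed Trajectory

### 3.1 Drawbacks of the Existing Bound

Taking $\Delta G=W^\circ-W$ gives $V=0$ and $\operatorname{pen}=\operatorname{gen}$. This is also the limit of the perturbation of Peng et al. as their trade-off parameter $\lambda$ grows. With population quantities supplied, (1) can therefore be an identity. The useful question is what it guarantees without them.

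Two obstacles appear. If the Hessian traces are only known to be bounded, the rate is $n^{-1/3}$. Even if $\Delta_H=0$, the residual bound prevents the use of large noise. Indeed, with $x=d\sqrt{D/R}\,V/n$,

$$
\min_{\sigma>0}\Big\{\frac R\sigma\sqrt{\frac Vn}+2Dd^2\sigma^4\Big\}\ge1.8\,R\,x^{2/5}. \tag{2}
$$

The term $\Delta_H$ is itself a difference between training and test averages, so it should decay with $n$. But it is evaluated at a noiseless weight, whose MI may be infinite.

**Insight 1.** *Remove the noise gradually. At noise level $s$, the generalization error of the Hessian is of order $1/(s\sqrt n)$. That level enters the loss difference with weight $s\,ds$, so the singularity cancels.*

### 3.2 Probed Trajectory

We attach to each noisy weight a random direction along which the Hessian is read, as in randomized trace estimation (Hutchinson, 1989). This lets the noise covariance depend on the data at a finite information cost.

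**Definition 1 (Probed Trajectory).** Fix $\sigma>0$ and an omniscient matrix $0\prec A\preceq I$. Given the training process, draw $\xi,\eta$ independently from $\mathcal N(0,A)$. For $u\in(0,1]$, let

$$
X_u=\breve W+u\sigma\xi,\qquad U_u=(X_u,\eta),\qquad q(U_u,z)=\eta^\top\nabla^2\ell(X_u,z)\,\eta .
$$

Let $P_u$ be the law of $(U_u,Z_i)$ for an independent uniform index $i$, and let $Q_u$ be the law of $(U_u,Z')$. The *training flatness* $\hat h$ and *population flatness* $h_\mu$ are given by

$$
\hat h^2=\int_0^1P_uq^2\,du,\qquad h_\mu^2=\int_0^1Q_uq^2\,du .
$$

An *information budget* is any number $k$ satisfying

$$
k\ge \frac V{2\sigma^2}+\mathbb E\operatorname{cost}(A),\qquad \operatorname{cost}(A)=\operatorname{tr}A-d-\log\det A. \tag{3}
$$

By Lemma A.3, $\hat h$ is at most $\sqrt3$ times the root mean square of $\operatorname{tr}(A|\nabla^2\ell|)$ over training samples and perturbed weights. One Hessian-vector product gives an unbiased estimate of $\hat h^2$.

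The following decomposition has no Taylor residual.

**Lemma 2.** *Let $\varepsilon=\sqrt{k/n}$. Then $\mathrm{KL}(P_u\|Q_u)\le\varepsilon^2/u^2$ for all $u\in(0,1]$, and*

$$
\operatorname{gen}-\operatorname{pen}=\mathbb E\operatorname{gap}(X_1)+\sigma^2\int_0^1u\,(P_uq-Q_uq)\,du. \tag{4}
$$

*Moreover, $|\mathbb E\operatorname{gap}(X_1)|\le\sqrt2R\varepsilon$.*

Applying Lemma 1 inside the integral already improves the rate.

**Theorem 1.** *If $\operatorname{tr}\nabla^2\ell(w,Z')$ is $H$-sub-Gaussian for every $w$, then for every $\Delta G$,*

$$
|\operatorname{gen}-\operatorname{pen}|\le2\sqrt{RHV/n}.
$$

*Under (T), one may take $H=4d\sqrt{2RD}$, and the right-hand side is at most $5R\,x^{1/2}$.*

### 3.3 Exploiting Training Flatness

The constant $H$ is global. Our main result replaces it by the flatness that the algorithm actually finds.

**Theorem 2.** *Let $\Delta G$ and $A$ be omniscient, let $\sigma>0$, and let $k$ satisfy (3).*

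*(a) Without either (T) or (N),*

$$
|\operatorname{gen}-\operatorname{pen}|\le\big(\sqrt2R+\sigma^2(\hat h+h_\mu)\big)\sqrt{k/n}.
$$

*(b) Suppose $k\le n$ and let $\Lambda=\log(en/k)$. Assume (N), or assume (T) and set $\kappa=23\sqrt{RD}\,(d+\Lambda)$. Then*

$$
\operatorname{gen}\le\operatorname{pen}+\underbrace{\sqrt2R\sqrt{\frac kn}}_{\text{Trajectory Term}}+\underbrace{2\sigma^2\hat h\sqrt{\frac kn}}_{\text{Flatness Term}}+\underbrace{2\kappa\sigma^2\Lambda^2\,\frac kn}_{\text{Remainder}}. \tag{5}
$$

With $\Delta G=0$, the right-hand side of (5) contains no population loss, gradient or Hessian. For $A=I$ and $k=V/(2\sigma^2)$, it reads

$$
\operatorname{gen}\le\operatorname{pen}+\Big(\frac R\sigma+\sqrt2\,\sigma\hat h\Big)\sqrt{\frac Vn}+\frac{\kappa\Lambda^2V}{n}. \tag{6}
$$

The trajectory term is exactly that of (1), while the other two terms now decay with $n$ at fixed noise. Choosing $\sigma^2=R/h$ gives the bound announced in the introduction.

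**Corollary 1.** *Assume (N) or (T), and take $A=I$. Suppose $\hat h\le h$ at $\sigma^2=R/h$, where $0<hV\le Rn$. With $\Lambda=\log(2eRn/(hV))$ and $\kappa$ as above,*

$$
\operatorname{gen}\le\operatorname{pen}+2.5\sqrt{\frac{RhV}n}+\frac{\kappa\Lambda^2V}{n}.
$$

Hessians of deep models typically have a few sharp directions, and these change between runs. An omniscient $A$ can reduce the noise along exactly those directions.

**Corollary 2.** *Assume (N) or (T), and take $\Delta G=0$. Let $\Pi$ be an omniscient orthogonal projection of rank at most $m$. Let $0<h_\perp\le h_{\rm all}$ and $A=I-(1-h_\perp/h_{\rm all})\Pi$. Suppose that, for every $\sigma$, the root mean squares of*

$$
\operatorname{tr}\big((I-\Pi)|\nabla^2\ell(X_u,Z_i)|\big)\quad\text{and}\quad\operatorname{tr}|\nabla^2\ell(X_u,Z_i)|
$$

*are at most $h_\perp$ and $h_{\rm all}$, with $u$ and $i$ uniform. If $k=h_\perp V/R+2m\log(h_{\rm all}/h_\perp)\le n$, then*

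$$
\operatorname{gen}\le9\sqrt{\frac{Rh_\perp V+2R^2m\log(h_{\rm all}/h_\perp)}n}+\frac{2\kappa\Lambda^2V}n .
$$

Thus the directional flatness of each individual run can be used without a penalty term.

### 3.4 Discussion and Comparison

Theorems 1 and 2 hold for every $\Delta G$, including that of Peng et al. Apart from the common penalty, the bound of Theorem 1 is at most $3x^{1/10}$ times their guarantee (2). Theorem 2 further moves all dependence on $D$ and $d$ into a term of order $Rx$, up to logarithms.

Several other bounds have rate $n^{-1/2}$. Lugosi & Neu (2022) use successive smoothing for infinitely smooth losses, and their explicit estimate scales as $\sqrt{dV/n}$. Liu (2025) proves a rate-distortion bound, sharp for Gaussian processes, in terms of the population metric of the loss increments. Its Euclidean corollary scales as $\operatorname{tr}(\Sigma^{1/2})/\sqrt n$ for weight covariance $\Sigma$. Applied with the Lipschitz constant, both explicit estimates lose a factor $\sqrt d$ on the example of Theorem 3(a), where ours is tight. Zhang et al. (2024) obtain a trace bound, but it multiplies the training loss by $1+\epsilon$ and uses the largest trace over all weights and data.

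The closest work is that of Lemire Paquin et al. (2026), who also view the cost of removing noise as a generalization gap. For smooth losses composed with smooth predictors, they bound it by a Rademacher complexity at one isotropic noise level. Their general bound has empirical flatness measures attached to the hypothesis class, and a worst-case curvature constant remains in its $n^{-1/2}$ term. Our flatness is attached to the output, our covariance is omniscient, and worst-case curvature enters only at order $\tilde O(1/n)$. Haddouche et al. (2025) give empirical flatness bounds for the risk of randomized predictors.

Our ingredients also have precedents. Using many noise levels is a form of chaining (Asadi et al., 2018; Zhou et al., 2022), and Clerico et al. (2022) relate chaining to regularity of gradients. The reduction to one sample follows Bu et al. (2020). Data-dependent covariances are standard in PAC-Bayes theory (Dziugaite & Roy, 2017). The shape of (5) parallels empirical Bernstein inequalities (Maurer & Pontil, 2009).

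## 4 Tightness Study

We now show that neither term of Corollary 1 can be dropped. In this section $\Delta G=0$ and $A=I$, and bounds on $\hat h$ hold for every $\sigma$.

**Theorem 3.** *Fix $R,V>0$ and $n\ge16$. Each of the following is attained by a smooth loss with values in $[-R,R]$ and an algorithm with variance at most $V$.*

*(a) Let $\theta^2=HV/(Rn)\in(0,1]$. In any dimension $d\ge n$, one can have $\operatorname{tr}|\nabla^2\ell|\le H$ everywhere, while one step of gradient descent gives*

$$
\operatorname{gen}\ge(1-2\theta^2/3)\sqrt{RHV/n}.
$$

*(b) For the same $H$, one can have $\operatorname{tr}|\nabla^2\ell|\le H$ and $\operatorname{gen}\ge0.3\sqrt{RHV/n}$, although for every $i$,*

$$
\nabla^2\ell(W,Z_i)=0,\qquad \mathbb E_\xi\,\ell(w+s\xi,Z_i)=0
$$

*for all $s\ge0$ and all $w$ on the segment from $W^\circ$ to $W$.*

*(c) If $C\log n\le\kappa V/R\le n$, one can have (N), $\hat h\le3\kappa/n^2$ and $\operatorname{gen}\ge c\,\kappa V/n$.*

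Part (a) shows that the constant $2$ in Theorem 1 cannot be replaced by any number below $1$.

Together, (a) and (c) determine the worst case. Let $C\log n\le\kappa V/R\le n$ and $3\kappa/n^2\le h\le\kappa$. Over all problems and algorithms satisfying (N), with variance at most $V$ and $\hat h\le h$,

$$
c\Big(\sqrt{\frac{RhV}n}+\frac{\kappa V}n\Big)\le\sup\operatorname{gen}\le C\Big(\sqrt{\frac{RhV}n}+\frac{\kappa V\log^2n}n\Big).
$$

The lower bound uses (a) with $H=h/\sqrt3$, and the upper bound is Corollary 1.

Part (b) explains the form of our theorem. In that example, the shift $\Delta G=W^\circ-W$ makes the trajectory term zero, and the training parts of the penalty and of $\Delta_H$ vanish too. Simply deleting the population parts of (1) therefore gives a false inequality as $\sigma\to0$. Likewise, $\hat h$ cannot be replaced by the Hessians at the single point $W$.

## 5 Extensions

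Theorem 2 averages over training runs. A self-certified algorithm needs a bound from one run. Define the observable quantity

$$
\hat h_S(w,A,\sigma)^2=\int_0^1\frac1n\sum_i\mathbb E_{\xi,\eta}\big(\eta^\top\nabla^2\ell(w+u\sigma\xi,Z_i)\eta\big)^2du,
$$

where $\xi,\eta$ are independent $\mathcal N(0,A)$ vectors.

**Theorem 4.** *Assume (N) or (T), with $\kappa,\Lambda$ as in Theorem 2. Fix $w_0\in\mathbb R^d$, $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\operatorname{gap}(w)\le\Big(\frac{5R}2+\frac{\sigma^4\hat h_S(w,A,\sigma)^2}R\Big)\sqrt{\frac kn}+\frac{2\kappa\Lambda^2\rho^2}n,\qquad\sigma^2=\frac{\rho^2}k, \tag{7}
$$

*simultaneously for all $\|w-w_0\|\le\rho$, all $0\prec A\preceq I$, and all integers $k$ with $4\operatorname{cost}(A)+4\log(1/\delta)+8\le k\le n$.*

Both $A$ and $k$ can be optimized after training. Any admissible choice with $\rho^2\hat h_S\le Rk$ makes the first term at most $3.5R\sqrt{k/n}$.

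Over-parameterized models often fit their training data exactly. The rate then improves again.

**Theorem 5.** *Assume (N), $0\le\ell\le B$ and $\hat L(W)=0$ almost surely. Take $\Delta G=0$ and $A=I$, and suppose $P_uq^2\le h^2$ for all $u$ and $\sigma$. If $y=hV/(Bn)\in(0,1]$, then*

$$
\operatorname{gen}\le4B\,y^{2/3}+\frac{\kappa V}n\log^2\frac ey .
$$

*Conversely, whenever $Cn^{-3/2}\le y\le1$, there is such an instance with variance at most $V$, $\kappa\le CB/V$ and $\operatorname{gen}\ge cB\,y^{2/3}$.*

## 6 Conclusion and Limitation

Bounding the generalization of Hessians along a probed trajectory removes population gradients and Hessians from flatness-based IT bounds for SGD. It also improves the rate from $n^{-1/3}$ to the optimal $n^{-1/2}$, and to the optimal $n^{-2/3}$ under interpolation.

However, the population-free bounds still need a global constant $\kappa$. Theorem 3(c) shows that this is unavoidable, but a factor $\log^2n$ separates the upper and lower bounds on that term. Our flatness is a per-sample average over perturbed weights, so it can exceed the trace of the empirical Hessian at the output. We require twice differentiable losses, and we have not evaluated the bounds numerically on deep networks.

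## A Technical Lemmas

The first lemma collects variants of a standard Hellinger change of measure.

**Lemma A.1.** *Let $K=\mathrm{KL}(P\|Q)<\infty$, and let $f$ be square integrable under $P$ and $Q$.*

1. *$|Pf-Qf|\le\sqrt K\big(\sqrt{Pf^2}+\sqrt{Qf^2}\big)$.*
2. *For $b\ge0$, $\;Qf-Pf\le2\sqrt{K\,Pf^2}+bK+Q(f-b)_+$.*
3. *If $f$ is $\tau$-sub-Gaussian under $Q$ and $b\ge1$, then*
$$|Pf-Qf|\le2\sqrt{K\,Pf^2}+\tau\big((2b+1)K+4e^{-b^2/2}\big).$$

**Proof.** Let $p,p'$ be densities of $P,Q$, and put $\zeta=\sqrt{p'}-\sqrt p$. Then $\int\zeta^2\le K$, and

$$
p'-p=\zeta(\sqrt p+\sqrt{p'})=\zeta^2+2\zeta\sqrt p .
$$

The first identity and Cauchy–Schwarz give part 1.

For part 2, let $g=\min(f,b)$. The second identity gives $Qg-Pg\le bK+2\sqrt{K\,Pg^2}$. Now use $|g|\le|f|$, $Pg\le Pf$ and $Qf=Qg+Q(f-b)_+$.

For part 3, rescale so that $\tau=1$. Let $f_0=f-Qf$, and let $g$ be $f_0$ clipped to $[-b,b]$. Apply part 2 to $\pm(g-Pg)$ with threshold $2b$:

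$$
|Pg-Qg|\le2bK+2\sqrt{K\operatorname{Var}_Pg}.
$$

Clipping is $1$-Lipschitz, so $\operatorname{Var}_Pg\le\operatorname{Var}_Pf\le Pf^2$. The error $v=|f_0-g|=(|f_0|-b)_+$ satisfies $v\le e^v-1\le e^{b(|f_0|-b)}$. The last expression has $Q$-mean at most $2e^{-b^2/2}$. Hence $Qv\le2e^{-b^2/2}$, and $Pv\le K+\log Qe^v\le K+2e^{-b^2/2}$. Adding these errors finishes the proof. ∎

**Lemma A.2.** *Under (T), $v^\top\nabla^2\ell(w,Z')v$ is $H_0\|v\|^2$-sub-Gaussian for all $v,w$, where $H_0=4\sqrt{2RD}$.*

**Proof.** For $\|v\|=1$ and $a>0$, the odd Taylor terms cancel, so

$$
\Big|v^\top\nabla^2\ell(w,z)v-\frac{\ell(w+av,z)+\ell(w-av,z)-2\ell(w,z)}{a^2}\Big|\le2Da^2 .
$$

Sub-Gaussian constants are subadditive by Hölder's inequality. Together with Hoeffding's lemma, this gives the constant $4R/a^2+2Da^2$. Take $a^4=2R/D$. ∎

**Lemma A.3.** *Let $\eta\sim\mathcal N(0,A)$ with $A\preceq I$. For symmetric $M$, $\mathbb E(\eta^\top M\eta)^2\le3(\operatorname{tr}A|M|)^2$. If $M\succeq0$ and $\operatorname{tr}M\le\kappa$ with $\kappa>0$, then $\mathbb Ee^{\eta^\top M\eta/(4\kappa)}\le\sqrt2$.*

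**Proof.** Let $\lambda_j\ge0$ be the eigenvalues of $A^{1/2}|M|A^{1/2}$. We have $|\eta^\top M\eta|\le\eta^\top|M|\eta$, and the latter has second moment $(\sum\lambda_j)^2+2\sum\lambda_j^2$. In the second claim $\sum\lambda_j\le\kappa$, so the exponential moment is

$$
\prod_j\Big(1-\frac{\lambda_j}{2\kappa}\Big)^{-1/2}\le\Big(1-\frac{\sum_j\lambda_j}{2\kappa}\Big)^{-1/2}\le\sqrt2.\qquad∎
$$

## B Proofs and Details for Section 3

### B.1 Proof of Lemma 2

Let $\xi_0,\eta_0$ be independent standard Gaussian vectors, independent of training. Put $U^\circ=(W^\circ+u\sigma\xi_0,\eta_0)$. Given the training process, the divergence of the law of $U_u$ from that of $U^\circ$ is

$$
\frac{\|\breve W-W^\circ\|^2}{2u^2\sigma^2}+\operatorname{cost}(A).
$$

Since $U^\circ$ is independent of $S$, data processing gives

$$
I(U_u;S)\le\mathrm{KL}(P_{U_u,S}\|P_{U^\circ}\otimes P_S)\le\frac V{2u^2\sigma^2}+\mathbb E\operatorname{cost}(A).
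$$

Divergence is convex, and it is superadditive over coordinates when the reference measure is a product. Applying both facts conditionally on $U_u$,

$$
n\,\mathrm{KL}(P_u\|Q_u)\le\mathrm{KL}(P_{U_u,S}\|P_{U_u}\otimes\mu^n)=I(U_u;S)+\mathrm{KL}(P_S\|\mu^n). \tag{8}
$$

The last term is zero here, and we retain it for Appendix D. By (3), the right-hand side is at most $k/u^2$.

Next, condition on the training process. Gaussian integration by parts gives

$$
\frac d{du}\mathbb E_\xi\operatorname{gap}(X_u)=\sigma^2u\,\mathbb E_\xi\operatorname{tr}\big(A\nabla^2\operatorname{gap}(X_u)\big)=\sigma^2u\,\mathbb E_{\xi,\eta}\big[\eta^\top\nabla^2\operatorname{gap}(X_u)\eta\big].
$$

The full expectation of the last bracket is $Q_uq-P_uq$. Integrating over $u\in[0,1]$ proves (4).

Finally, $(w,z)\mapsto\ell(w,z)-L(w)$ is centered and $R$-sub-Gaussian under $Q_1$. Lemma 1 gives the last claim. ∎

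### B.2 Proof of Theorem 1

Take $A=I$ and $k=V/(2\sigma^2)$. Then $\eta$ is independent of everything else, so averaging over it replaces $q$ by the Hessian trace. The laws $P_u$ and $Q_u$ have the same $X_u$-marginal. We may therefore subtract the population trace at $X_u$ without changing $P_uq-Q_uq$.

The centered trace is $H$-sub-Gaussian under $Q_u$, so Lemma 1 gives $|P_uq-Q_uq|\le\sqrt2H\varepsilon/u$. By (4),

$$
|\operatorname{gen}-\operatorname{pen}|\le\sqrt2\,\varepsilon(R+\sigma^2H)=\Big(\frac R\sigma+\sigma H\Big)\sqrt{\frac Vn}.
$$

Optimize over $\sigma$. Under (T), summing Lemma A.2 over an orthonormal basis gives $H=dH_0$. The bound then equals $4\cdot2^{1/4}R\sqrt x\le5R\sqrt x$. ∎

### B.3 Proof of Theorem 2

Write $a_u=\sqrt{P_uq^2}$, so that $\int_0^1a_u\,du\le\hat h$. Part (a) follows by inserting Lemma A.1(1) into (4) and using Jensen's inequality.

For part (b), we have $\varepsilon\le1$ and $\log(1/\varepsilon)=(\Lambda-1)/2$. By Lemma 2, it suffices to show

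$$
\int_0^1u\,(P_uq-Q_uq)\,du\le2\varepsilon\hat h+2\kappa\Lambda^2\varepsilon^2. \tag{9}
$$

**Under (N).** Put $f=-q$, so $f\le\eta^\top(\nabla^2\ell)_-\eta$. Given the training process, $\xi$ and $Z'$, the probe $\eta$ is still $\mathcal N(0,A)$. Hence $Q_uf\le\kappa$.

Let $b=4\kappa(\Lambda-1)$. Lemma A.3 and the inequality $v_+\le e^{v-1}$ give

$$
Q_u(f-b)_+\le\frac{4\sqrt2}{e}\kappa\,e^{-b/(4\kappa)}\le2.1\,\kappa\varepsilon^2 .
$$

If $\kappa=0$, the final bound holds trivially. For $u\ge\varepsilon$, Lemma A.1(2) now gives

$$
P_uq-Q_uq\le\frac{2\varepsilon}ua_u+\frac{b\varepsilon^2}{u^2}+2.1\,\kappa\varepsilon^2 .
$$

For $u<\varepsilon$, we use $P_uq-Q_uq\le a_u+\kappa\le2\varepsilon a_u/u+\kappa$. The integral in (9) is thus at most

$$
2\varepsilon\hat h+\kappa\varepsilon^2\big(2(\Lambda-1)^2+1.05+0.5\big)\le2\varepsilon\hat h+2\kappa\Lambda^2\varepsilon^2 .
$$

**Under (T).** Let $t=4(d+\Lambda)\ge8$ and $b=\sqrt{2\Lambda}$. Let $K_U$ be the divergence from $\mu$ of the conditional law of the sample given $U_u$ under $P_u$. Then $\mathbb EK_U\le\varepsilon^2/u^2$.

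Condition on $U_u$. By Lemma A.2, $q(U_u,Z')$ is $H_0\|\eta\|^2$-sub-Gaussian. If $\|\eta\|^2\le t$, apply Lemma A.1(3) with $\tau=H_0t$. Otherwise, Lemma 1 bounds the conditional difference of means by

$$
H_0\|\eta\|^2\sqrt{2K_U}\le H_0\Big(tK_U+\frac{\|\eta\|^4}{2t}\Big).
$$

The function $v^2e^{-v/4}$ decreases for $v\ge8$, and $\mathbb Ee^{\|\eta\|^2/4}\le2^{d/2}$. Therefore

$$
\mathbb E\big[\|\eta\|^4\mathbf 1\{\|\eta\|^2>t\}\big]\le t^2e^{-t/4}2^{d/2}\le t^2e^{-\Lambda}.
$$

Average over $U_u$, using Cauchy–Schwarz and $4.5e^{-\Lambda}\le2\varepsilon^2$:

$$
|P_uq-Q_uq|\le\frac{2\varepsilon}ua_u+H_0t\,\varepsilon^2\Big(\frac{2b+1}{u^2}+2\Big).
$$

We use this for $u\ge\varepsilon$. For $u<\varepsilon$, Lemma 1 applied conditionally and $\mathbb E\|\eta\|^4\le(d+1)^2$ give

$$
|P_uq-Q_uq|\le\sqrt2H_0(d+1)\frac\varepsilon u\le\frac{H_0t\,\varepsilon}{2u}.
$$

Since $2b+1\le4\sqrt\Lambda$, the integral in (9) is at most

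$$
2\varepsilon\hat h+H_0t\,\varepsilon^2\big(2\sqrt\Lambda(\Lambda-1)+1.5\big)\le2\varepsilon\hat h+2H_0t\,\Lambda^{3/2}\varepsilon^2 .
$$

Finally, $H_0t=16\sqrt{2RD}\,(d+\Lambda)\le\kappa$. This proves (9). ∎

### B.4 Proof of Corollary 2

Let $\alpha=h_\perp/h_{\rm all}$ and $\sigma^2=V/k$. Then $\operatorname{cost}(A)\le m\log(1/\alpha)\le k/2$, so (3) holds. Since $A\preceq(I-\Pi)+\alpha I$, Lemma A.3 and Minkowski's inequality give

$$
\hat h\le\sqrt3(h_\perp+\alpha h_{\rm all})=2\sqrt3\,h_\perp .
$$

Hence $\sigma^2\hat h\le2\sqrt3R$. Substitute into (5) and use $\sqrt2+4\sqrt3\le9$. ∎

## C Proofs and Details for Section 4

Part (b) adapts the unseen-coordinate idea of Shalev-Shwartz et al. (2010). Part (c) adapts the random subsets of a packing used by Feldman (2016).

### C.1 Proof of Theorem 3(a)

Let $Z=(J,Y)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and set

$$
\ell(w,Z)=-RY\sin(w_J/\gamma),\qquad\gamma^2=R/H .
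$$

Then $L\equiv0$ and $\operatorname{tr}|\nabla^2\ell|\le H$. With a suitable step size, one gradient step from $0$ gives $W=\sqrt{V/n}\sum_iY_ie_{J_i}$. This vector has mean zero and variance $V$.

Let $N=\sum_{i>1}Y_i\mathbf 1\{J_i=J_1\}$. By symmetry and independence,

$$
\operatorname{gen}=R\,\mathbb E[Y_1\sin(\theta Y_1+\theta N)]=R\sin\theta\,\Big(1-\frac{1-\cos\theta}d\Big)^{n-1}.
$$

As $d\ge n$, this is at least $R\theta(1-\theta^2/6)(1-\theta^2/2)\ge R\theta(1-2\theta^2/3)$. ∎

### C.2 Proof of Theorem 3(b)

Let $d=2n+1$, let $Z$ be uniform on $\{1,\dots,2n\}$, and set

$$
\ell(w,Z)=R\sin(w_d/\gamma)\sin(w_Z/\gamma),\qquad\gamma^2=2R/H .
$$

The Hessian has at most two nonzero eigenvalues, each of absolute value at most $R/\gamma^2$.

Let $Y$ be an independent uniform sign, and let $\mathcal J$ consist of the first $n$ indices in $\{1,\dots,2n\}$ absent from $S$. Define

$$
W_0=\frac{\pi\gamma}2Ye_d,\qquad W=W_0+Y\sqrt{V/n}\sum_{j\in\mathcal J}e_j .
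$$

Then $W^\circ=W_0$ and the variance is $V$.

On the segment from $W_0$ to $W$, we have $w_{Z_i}=0$ and $\cos(w_d/\gamma)=0$. So every training Hessian vanishes there. The Gaussian averages vanish because the loss is odd in $w_{Z_i}$. Finally,

$$
\operatorname{gen}=\frac R2\sin\frac\theta{\sqrt2}\ge0.3R\theta.\qquad∎
$$

### C.3 Proof of Theorem 3(c)

**Bumps.** Let $\rho=\sqrt V$ and $r=\rho/18$. By a volume argument, the ball of radius $\rho$ in $\mathbb R^d$ contains a set $\mathcal V$ of $2^d$ points at pairwise distances at least $\rho/2=9r$.

Fix a smooth nonincreasing $\psi$ with $\psi=1$ near $0$ and $\psi=0$ on $[1,\infty)$. For $v\in\mathcal V$, put $\chi_v(w)=\psi(\|w-v\|^2/r^2)$. These bumps have disjoint supports, and

$$
\nabla^2\chi_v=\frac{2\psi'}{r^2}I+\frac{4\psi''}{r^4}(w-v)(w-v)^\top . \tag{10}
$$

Thus $\|\nabla^2\chi_v\|_{\rm op}\le C_1/V$ for a universal $C_1\ge1$. Any algorithm with $W_0=0$ and $W\in\mathcal V$ has variance at most $V$.

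**Generalization.** Take $d=\lfloor\kappa V/(C_1R)\rfloor$. If $C$ is large enough, then $8\le2\log_2n\le d\le n$. Let $Z\subseteq\mathcal V$ contain each point independently with probability

$$
p=1-2^{-d/(2n)}\ge\frac d{4n},
$$

and let $\ell(w,Z)=R\sum_{v\in Z}\chi_v(w)$. Then $\operatorname{tr}|\nabla^2\ell|\le\kappa$.

The algorithm outputs a point of $\mathcal V$ lying in no training sample. If there is none, it fails and outputs an arbitrary point of $\mathcal V$. Each point is missed independently with probability $2^{-d/2}$, so failure has probability at most $\exp(-2^{d/2})\le4^{-d}$. Since $L=Rp$ on $\mathcal V$,

$$
\operatorname{gen}\ge R(p-4^{-d})\ge\frac{Rd}{8n}\ge\frac{c\,\kappa V}n .
$$

**Flatness.** For every $s>0$, the density of $\mathcal N(0,s^2I)$ at distance at least $8r$ from the origin is at most $(d/(2\pi e))^{d/2}(8r)^{-d}$. A ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$. Hence $W+s\xi$ lands in a bump other than that of $W$ with probability at most $2^d8^{-d}=4^{-d}$.

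Unless this happens or the algorithm fails, all training Hessians vanish at $W+s\xi$. Lemma A.3 gives $\hat h^2\le6\kappa^24^{-d}$, so $\hat h\le3\kappa/n^2$. ∎

## D Proofs and Details for Section 5

### D.1 Proof of Theorem 4

We use the conditioning argument of Marton (1986). The proof of Theorem 2 uses the law of $S$ only through (8), and uses the anchor only through its independence of $S$. Consequently, (5) also bounds $\mathbb E\operatorname{gap}(W)$, with $\Delta G=0$, when $S$ has a law $\nu$ of bounded density with respect to $\mu^n$, provided that

$$
k\ge\frac{\mathbb E\|W-w_0\|^2}{2\sigma^2}+\mathbb E\operatorname{cost}(A)+\mathrm{KL}(\nu\|\mu^n). \tag{11}
$$

Fix $k$, and let $\mathcal B_k$ be the event that some admissible $(w,A)$ violates (7). Both sides of (7) are continuous in $(w,A)$. We may therefore restrict to a countable dense set of admissible pairs. On $\mathcal B_k$, let $(W,A)$ be the first violating pair in that set.

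Suppose $\mathbb P(\mathcal B_k)\ge\delta_k:=\delta e^{-2-k/4}$, and let $\nu$ be the law of $S$ given $\mathcal B_k$. Then

$$
\mathrm{KL}(\nu\|\mu^n)\le\log(1/\delta)+2+k/4 .
$$

The first term of (11) is at most $k/2$. By admissibility, the other two sum to at most $k/2$. Hence (5) applies under $\nu$, with $\hat h^2=\mathbb E_\nu\hat h_S(W,A,\sigma)^2$.

Since $2\sigma^2\hat h\le R+\sigma^4\hat h^2/R$ and $1+\sqrt2\le5/2$, inequality (7) holds in $\nu$-expectation. But it fails $\nu$-almost surely, a contradiction. Thus $\mathbb P(\mathcal B_k)<\delta_k$, and $\sum_{k\ge1}\delta_k\le\delta$ completes the proof. ∎

### D.2 Proof of Theorem 5

**Upper bound.** We first show

$$
P_1\ell^2\le\tfrac32\sigma^4h^2 . \tag{12}
$$

Fix the training process and an index $i$, and let $\varphi(v)=\ell(W+v,Z_i)$. Nonnegativity and interpolation give $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Put

$$
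a(s)^2=\mathbb E_{\xi,\eta}\big(\eta^\top\nabla^2\varphi(s\xi)\eta\big)^2=\mathbb E_\xi\big(\operatorname{tr}\nabla^2\varphi(s\xi)\big)^2+2\,\mathbb E_\xi\|\nabla^2\varphi(s\xi)\|_F^2 .
$$

Let $F(\xi)=\varphi(\sigma\xi)$, with Hermite components $F_j$. Since $\mathbb E\|\nabla^2F\|_F^2=\sum_jj(j-1)\mathbb EF_j^2$,

$$
\mathbb EF^2\le(\mathbb EF)^2+\|\mathbb E\nabla F\|^2+\tfrac12\mathbb E\|\nabla^2F\|_F^2 .
$$

The last term is at most $\sigma^4a(\sigma)^2/4$. As in Lemma 2, $|\mathbb EF|\le\int_0^\sigma s\,a(s)\,ds$. Gaussian integration by parts also gives

$$
\mathbb E\nabla F=\sigma\int_0^\sigma\mathbb E[\nabla^2\varphi(s\xi)\xi]\,ds=\sigma\int_0^\sigma\mathbb E[\xi\operatorname{tr}\nabla^2\varphi(s\xi)]\,ds .
$$

Indeed, for smooth $\varphi$ both integrands equal $s\,\mathbb E(\nabla\operatorname{tr}\nabla^2\varphi)(s\xi)$, and the general case follows by mollification. Bessel's inequality then gives $\|\mathbb E\nabla F\|\le\sigma\int_0^\sigma a(s)\,ds$.

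The average of $a(s)^2$ over training and $i$ is at most $h^2$. By Minkowski's inequality, the three terms contribute at most $(\frac14+1+\frac14)\sigma^4h^2$, which proves (12).

Now choose $\varepsilon=y^{1/3}$, $k=n\varepsilon^2$ and $\sigma^2=V/(2k)$. Lemma A.1(2) with $b=B$ gives

$$
\mathbb E\operatorname{gap}(X_1)\le B\varepsilon^2+\sqrt6\,\sigma^2h\varepsilon .
$$

Combining this with (4) and (9),

$$
\operatorname{gen}\le B\varepsilon^2+\frac{2+\sqrt6}2\cdot\frac{By}\varepsilon+\frac{\kappa\Lambda^2V}n\le4By^{2/3}+\frac{\kappa V}n\log^2\frac ey .
$$

**Lower bound.** Let $p=(y/(7C_1))^{2/3}$, which lies in $[1/n,1]$ if $C\ge7C_1$. Use the bumps of Appendix C.3 in dimension $d=\lceil2pn\rceil+1\le4pn$, and fix $v_0\in\mathcal V$.

With probability $1-p$, a sample is trivial and its loss is identically zero. Otherwise it is a set $Z\subseteq\mathcal V$ containing $v_0$ and, independently, each other point with probability $1/2$. Its loss is

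$$
\ell(w,Z)=B\Big(1-\sum_{v\in Z}\chi_v(w)\Big).
$$

Since $\psi'\le0$, (10) shows that this Hessian has at most one negative eigenvalue. So (N) holds with $\kappa=C_1B/V$. By Lemma A.3,

$$
\sqrt{P_uq^2}\le\sqrt{3p}\,\frac{C_1Bd}V\le\frac{7C_1p^{3/2}Bn}V=h .
$$

The algorithm outputs a point of $\mathcal V\setminus\{v_0\}$ common to all nontrivial training samples if one exists, and $v_0$ otherwise. It always interpolates.

By Markov's inequality, there are at most $2pn$ nontrivial samples with probability at least $1/2$. In that case, each of the $2^d-1\ge2^{2pn}$ candidates qualifies independently with probability at least $2^{-2pn}$. Some candidate then qualifies with probability at least $1-1/e$. Every candidate has population loss $Bp/2$, so

$$
\operatorname{gen}\ge\frac{1-1/e}4\,Bp\ge cB\,y^{2/3}.\qquad∎
$$
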